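# A Short Proof of the Learnability Classification for Bounded Shot Verifiers, Comparators, and Standardisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Jain, Stephan, and Zeugmann determined how well a class of languages can be learnt from positive data if its indices can be verified, compared, or standardised with a bounded number of shots. Their classification covers indexed families, one-one r.e. classes, and r.e. classes. We give a short, self-contained proof of the whole classification. The positive part needs a single self-referential construction. All counterexamples come from one elementary r.e. set, without Kolmogorov complexity or moving markers. The method also settles the two entries left open in their report: a one-one r.e. class with a 2-shot comparator is conservatively learnable, while one with a 3-shot comparator need not be behaviourally correctly learnable.

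## 1. Introduction

In the model of Gold [7], a learner watches an enumeration of a language and must eventually settle on a grammar for it. Three related tasks start from grammars that are already given. A *verifier* tests a grammar against an enumeration, a *comparator* tests two grammars for equivalence, and a *standardiser* replaces a grammar by one that depends only on the language generated. Each may revise its answer, and each answer counts as a *shot*.

Gao, Jain, Stephan, and Zeugmann [4] asked which kinds of learning these machines guarantee. Their main result is the classification in their Table 1, all of which we prove.

**Theorem 1.** *All entries of Table 1 hold.*

| Machine | Shots | Indexed | One-one r.e. | R.e. |
|---|---|---|---|---|
| Comparator | 1 | Fin (2) | Fin (2) | Fin (2) |
| | 2 | ConsvEx (3) | Ex, ConsvEx† (3) | ConsvEx[K] (5), not Ex (8) |
| | 3 | Ex (5), not ConsvEx (7) | ConsvEx[K] (5), not Ex (8), not BC† (9) | None (6) |
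| | ≥ 4 | None (6) | None (6) | None (6) |
| Standardiser | 1 | Fin (2) | Fin (2) | Fin (2) |
| | 2 | Ex (3), not ConsvEx (7) | Ex (3), not ConsvEx (7) | None (6) |
| | ≥ 3 | None (6) | None (6) | None (6) |
| Verifier | 1 | Fin (2) | Fin (2) | Fin (2) |
| | 2 | ConsvEx (4) | ConsvEx (4) | ConsvEx (4) |
| | ≥ 3 | Ex (4), not ConsvEx (7) | Ex (4), not ConsvEx (7) | Ex (4), not ConsvEx (7) |

*Table 1. A positive entry holds for every class of the given kind, and "not" asserts a counterexample. "None" asserts a class that is not BC-learnable with any oracle. Numbers refer to the theorems below. The entries marked † are open in [4].*

The proof in [4] uses five self-referential constructions (Propositions 4 and 6, Theorems 1, 4, and 5). Four of its counterexamples use Kolmogorov complexity, and one of them adds a diagonalisation with a moving boundary. It also imports Angluin's characterisation of learnability [1] and a result on conservative learning from [6].

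We replace the five constructions by Lemma 1. A 2-shot standardiser is treated as a 2-shot comparison whose program is known in the limit, which removes the groups and states of [4, Theorem 4]. The counterexamples rest on a pigeonhole argument, and the diagonalisation with a moving boundary gives way to the fact that one set has no r.e. complement. Only textbook recursion theory is assumed.

Several ingredients have earlier sources.

- Programs that switch languages when a machine answers go back to arguments such as that of Kreisel, Lacombe, and Shoenfield [10]. Lemma 1 abstracts the constructions of [4]. Hoyrup and Rojas [8, Theorem 3.3] use a similar program with several rounds.
- The learners use identification by enumeration [7]. Truncating conjectures to make a learner conservative is a known technique. Indeed, the first † entry also follows by applying the results of [6] or [9] to the learner of [4, Theorem 5].
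- Our r.e. set is a variant of Post's simple set [12]. Using an index as a search bound goes back to Friedberg [3].
- The tags of Lemma 3 and the overgeneralisation trap of Theorem 7 adapt devices from [4, Theorems 12 and 13]. Theorem 8 adapts the classical argument for the languages $K\cup\{x\}$ (see [11]).

All comparisons refer to the report [4]. The full text of its conference version [5] was not available to us.

Sections 2 and 3 fix notation and definitions. Section 4 proves the positive entries and then the negative ones, and Section 5 concludes.

## 2. Preliminaries

For recursion theory see Rogers [13]. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering, $W_e$ the domain of $\varphi_e$, and $W_{e,s}$ the finite part of $W_e$ enumerated in $s$ steps. A *language* is an r.e. subset of $\mathbb N$, and $K$ is the halting problem. The symbol $\subset$ denotes proper inclusion, and $\langle\cdot,\cdot\rangle$ is a recursive pairing function.

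The set $A\oplus B=\{2a:a\in A\}\cup\{2b+1:b\in B\}$ has *left half* $A$. We pass freely between an index of $A\oplus B$ and a pair of indices of $A$ and $B$. A language defined effectively from parameters has a *canonical index*, computed from those parameters.

A class $\mathcal L$ is *r.e.* if $\mathcal L=\{W_e:e\in E\}$ for an r.e. set $E$, called a *list* of $\mathcal L$. It is *one-one r.e.* if some list contains exactly one index of each member. It is an *indexed family* if, for some list $E$, membership in $W_e$ is decidable uniformly in $e\in E$.

The list of an indexed family can be made one-one: retain an entry once its language is seen to differ from those of all earlier entries. Hence positive entries of Table 1 propagate to the left, and counterexamples to the right. Classes to be learnt are assumed non-empty.

## 3. Learnability

A *text* for $L$ is an infinite sequence of numbers and pause symbols whose set of numbers, its *content*, is $L$. The *data at time $n$* are the content of its first $n$ entries. A finite sequence is *over* $L$ if its content is contained in $L$. A *learner* is a recursive map $M$ from finite sequences to $\mathbb N\cup\{?\}$.

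**Definition 1.** A learner learns $\mathcal L$ under one of the following criteria if the stated condition holds on every text for every $L\in\mathcal L$.

1. **BC** (behaviourally correct): almost all outputs are indices of $L$.
2. **Ex** (explanatory): the outputs converge to an index of $L$.
3. **Fin** (finite): the outputs are ? up to some point, and one fixed index of $L$ from then on.
4. **ConsvEx** (conservative): Ex holds, and a conjecture $e$ is followed by a different conjecture only when the data are not contained in $W_e$.

The suffix $[K]$ allows the learner an oracle for $K$.

If $M$ BC-learns $L$, with any oracle, then it has a *locking sequence* for $L$ (Blum and Blum [2]). This is a sequence $\sigma$ over $L$ such that $M(\sigma\tau)$ is an index of $L$ for every $\tau$ over $L$. For an Ex-learner we also require $M(\sigma\tau)=M(\sigma)$. If there were no such $\sigma$, we could alternately append a violating $\tau$ and the next entry of a fixed text for $L$, obtaining a text on which $M$ fails.

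**Definition 2.** Each of the following machines gives, on every legal input, a finite non-empty sequence of answers.

1. A *comparator* for $\mathcal L$ receives indices $p,q$ of members of $\mathcal L$. Its last answer tells whether $W_p=W_q$.
2. A *standardiser* receives an index $p$ of a member of $\mathcal L$. Its last answer is an index of $W_p$ that depends only on $W_p$.
3. A *verifier* receives an index $p$ of a member of $\mathcal L$ and reads a text for some $L\in\mathcal L$. Its last answer tells whether $W_p=L$.

The machine is *$n$-shot* if it gives at most $n$ answers on every legal input.

This is the definition in [4], with repetitions and question marks deleted from the output sequence.

## 4. Verifiability, Comparability, Standardisability

We begin with two conversions, the first of which is Proposition 1 of [4].

**Proposition 1.** *An $n$-shot standardiser yields a $(2n-1)$-shot comparator. An $n$-shot verifier yields an $n$-shot comparator.*

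*Proof.* Run the standardiser on both indices. Once both runs have answered, report whether their current answers agree. At most $2(n-1)$ revisions follow. For the second claim, run the verifier on $p$ and a text for $W_q$ generated from $q$. ∎

Say that a machine *separates* two disjoint classes *with $n$ shots* if, on each index of a member of either class, it gives at most $n$ answers, the last of which names the correct class. The next lemma contains all the self-reference we need.

**Lemma 1.** *Let $F$ separate $\mathcal A$ from an r.e. class $\mathcal B$ with $n$ shots. Let $C_1,\ldots,C_n$ belong alternately to the two classes, with $C_n\in\mathcal A$. There is a procedure that successively computes finite sets $D_0=\emptyset,D_1,\ldots,D_n$, possibly getting stuck on the way, such that:*

*(a) For $1\le k\le n$, the set $D_k$ is defined iff $D_{k-1}$ is defined and contained in $C_k$. In that case $D_k\subseteq C_k$.*

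*(b) If $D_n$ is defined, then no member of $\mathcal B$ contains it.*

*In particular, $D_n$ is defined if $C_1\subseteq\cdots\subseteq C_n$. The procedure is obtained effectively from $F$, a list of $\mathcal B$, and indices of the $C_k$.*

*Proof.* The recursion theorem with parameters gives a program $p$ that watches $F(p)$ and enumerates $W_p$ in rounds $k=1,\ldots,n$.

> In round $k$, wait until $D_{k-1}\subseteq C_k$ is observed. Then copy $C_k$ into $W_p$ until $F(p)$ gives an answer that names the class of $C_k$ and, if $k>1$, comes after the answer that ended round $k-1$. Let $D_k$ be the set enumerated so far.
>
> After round $n$, search for a member of $\mathcal B$ containing $D_n$, and copy it into $W_p$.

If the copying in round $k$ never ended, then $W_p=C_k$, and the last answer of $F(p)$ would end the round. This proves (a). After round $n$, the machine has spent all $n$ shots on $p$, and the $n$th names $\mathcal A$. So $W_p\notin\mathcal B$, and the final search must fail. This proves (b). ∎

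A class is *inclusion-free* if no member properly contains another. A *sample* for $L\in\mathcal L$ is a finite subset of $L$ contained in no other member of $\mathcal L$.

**Proposition 2.** *Every 2-shot comparable class is inclusion-free.*

*Proof.* Suppose $A\subset B$ are members. The comparator separates $\{A\oplus B\}$ from $\{A\oplus A,B\oplus B\}$. Lemma 1, applied to the chain $A\oplus A\subseteq A\oplus B$, gives a subset of $A\oplus B$ that is not contained in $B\oplus B$. This is impossible. ∎

**Theorem 2.** *An r.e. class with a 1-shot comparator, standardiser, or verifier is Fin-learnable.*

*Proof.* By Proposition 1 there is a 1-shot comparator $F$. Let $E$ list the class $\mathcal L$. For $e\in E$, the machine $F(\cdot,e)$ separates $\{W_e\}$ from $\mathcal L\setminus\{W_e\}$, which has the list $\{d\in E:F(d,e)\text{ answers no}\}$. Lemma 1 with $n=1$ therefore computes a sample for $W_e$. The learner waits until the data contain the sample of some $e\in E$, and then conjectures $e$. ∎

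With two shots, samples need not exist. The following weaker information suffices.

**Definition 3.** A *check* for $L\in\mathcal L$ is a program that enumerates some samples for $L$, possibly none, and separately some finite sets called *objections*, such that:

1. every member of $\mathcal L$ other than $L$ contains an objection;
2. if $L$ itself contains an objection, then a sample is enumerated.

**Lemma 2.** *Let $E$ be a list of $\mathcal L$.*

*(a) If $\mathcal L$ has a verifier, or if a check for $W_e$ can be computed in the limit from $e\in E$, then $\mathcal L$ is Ex-learnable.*

*(b) If a check for $W_e$ can be computed from $e\in E$ and $\mathcal L$ is inclusion-free, then $\mathcal L$ is ConsvEx-learnable.*

*Proof.* Let $L\in\mathcal L$ be the language of the text.

(a) At time $n$, run the current candidate for the check of $e$ for $n$ steps. Accept $e$ if the data contain one of the samples found, or contain none of the objections found. If a verifier is given instead, accept $e$ if its latest answer is yes. For each fixed $e\in E$ and all large $n$, we accept $e$ iff $W_e=L$. So the learner outputs the least accepted index enumerated into $E$ so far, or ? if there is none.

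(b) Call $s$ *safe* for $e$ if $W_{e,s}$ contains no objection that the check of $e$ finds within $s$ steps. The safe numbers form an initial segment of $\mathbb N$. Let $H_e$ be the union of the sets $W_{e,s}$ over safe $s$, and let $H_{e,n}$ be the union over safe $s\le n$.

The data $D$ at time $n$ *refute* $H_e$ if $D\not\subseteq H_{e,n}$ and, in addition, either $n$ is unsafe or $D$ contains an objection found within $n$ steps. This condition is decidable and has two properties.

- *Refutation implies $D\not\subseteq H_e$.* If $n$ is unsafe, then $H_e=H_{e,n}$. If $n$ is safe, the objection keeps $D$ from being contained in $W_{e,s}$ for any safe $s\ge n$.
- *If $H_e\ne L$, then $H_e$ is refuted at all large times.* Since $H_e\subseteq W_e$, inclusion-freeness gives $L\not\subseteq H_e$. Moreover, either some number is unsafe, or $W_e=H_e\ne L$ and $L$ contains an objection.

Let $e_0,e_1,\ldots$ enumerate $E$, with repetitions allowed. The learner conjectures $H_{e_0},H_{e_1},\ldots$ in turn, keeping each until it is refuted. At each refutation it first tests whether the data contain a sample found so far for some $d\in E$. If so, it conjectures $d$ forever instead.

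This learner is conservative, and any conjecture it keeps forever is correct. Suppose it kept none. Then it would refute $H_e$ for some $e$ with $W_e=L$. Hence $H_e\ne W_e$, so $L$ contains an objection of this check, and a sample for $L$ is enumerated. The learner would find that sample in the data at a later refutation, a contradiction. ∎

**Theorem 3.** *A one-one r.e. class is ConsvEx-learnable if it has a 2-shot comparator, and Ex-learnable if it has a 2-shot standardiser.*

*Proof.* Let $E$ be a one-one list of the class $\mathcal L$, and let $e\in E$. Then $E\setminus\{e\}$ lists $\mathcal L\setminus\{W_e\}$.

Any machine separating $\{W_e\}$ from $\mathcal L\setminus\{W_e\}$ with two shots effectively yields a check for $W_e$. For every $d\in E\setminus\{e\}$, apply Lemma 1 to $C_1=W_d$ and $C_2=W_e$. Enumerate $D_1$ as an objection and $D_2$, if defined, as a sample. Indeed, $D_1\subseteq W_d$, and $D_2$ is defined whenever $D_1\subseteq W_e$.

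A comparator $F$ supplies the separating machine $F(\cdot,e)$. So Proposition 2 and Lemma 2(b) give the first claim.

For a standardiser, let $c$ be its last answer on $e$. On input $p$, testing each of its answers for equality with $c$ gives a separating machine. Since $c$ is computable in the limit from $e$, so is the resulting check. Apply Lemma 2(a). ∎

**Theorem 4.** *An r.e. class is Ex-learnable if it has a verifier, and ConsvEx-learnable if it has a 2-shot verifier.*

*Proof.* The first claim is in Lemma 2(a). For the second, the class is inclusion-free by Propositions 1 and 2, so it suffices to compute a check for each listed $W_e$.

Run the verifier on $e$ and all finite sequences $\sigma$. If it answers no while reading only $\sigma$, enumerate $\mathrm{content}(\sigma)$ as an objection. If it answers no and then yes, and $\sigma$ is over $W_e$, enumerate $\mathrm{content}(\sigma)$ as a sample. This is a sample because the yes is final on every legal text extending $\sigma$.

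A text for any other member produces a no. If a sequence over $W_e$ produces a no, then extending it to a text for $W_e$ produces a later yes. So both conditions of Definition 3 hold. ∎

**Theorem 5.** *Every 2-shot comparable r.e. class and every 3-shot comparable one-one r.e. class is ConsvEx$[K]$-learnable. Every 3-shot comparable indexed family is Ex-learnable.*

*Proof.* Let $E$ list the class $\mathcal L$, one-one in the 3-shot cases. We first find a partial recursive map that assigns to $e\in E$ a sample $R_e$ for $W_e$, and is defined at least whenever $W_e$ properly contains a member of $\mathcal L$.

For two shots, the empty map works by Proposition 2. For three shots, the comparator separates $\{W_c\oplus W_c:c\in E\}$ from $\{W_c\oplus W_d:c,d\in E,\ c\ne d\}$. Apply Lemma 1, in parallel for all $d\in E\setminus\{e\}$, to
$$W_d\oplus W_d,\qquad W_d\oplus W_e,\qquad W_e\oplus W_e .$$
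Let $R_e$ be the left half of the first $D_3$ obtained. One is obtained if some $W_d\subset W_e$. The set $D_3$ lies in $W_e\oplus W_e$ but in no $W_c\oplus W_e$ with $c\in E\setminus\{e\}$, so $R_e$ is a sample.

Call $e\in E$ *eligible* if $W_e$ contains the data and $R_e$ is either undefined or contained in the data. The oracle $K$ decides this. The learner keeps its conjecture as long as it contains the data. Otherwise, or if it has none yet, it moves at time $n$ to the least eligible $e\le n$, if there is one.

An eligible language never properly contains the target. Thus every wrong conjecture eventually fails to contain the data, and is never eligible again. A correct index is eventually always eligible, so this conservative learner converges to a correct index.

For an indexed family, we obtain a check for $W_e$ as follows. Enumerate the objection $\{x\}$ for each $x\notin W_e$. If $R_e$ becomes defined, also enumerate the objection $\emptyset$ and the sample $R_e$. Now apply Lemma 2(a). ∎

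We turn to the counterexamples. Partition $\mathbb N$ into consecutive intervals $I_0,I_1,\ldots$ with $|I_n|=n+2$. Put $J_n=\bigcup_{m<n}I_m$, and write $b(x)=n$ for $x\in I_n$. Define an r.e. set $P$ by the following rule:

> For all $p<n$, put into $P$ the first element of $I_n$ enumerated into $W_p$, if there is one.

This set has three properties.

- **(P1)** Every $I_n$ has an element outside $P$.
- **(P2)** If $x\notin P$ and $W_p\cap I_{b(x)}=\{x\}$, then $b(x)\le p$.
- **(P3)** The complement of $P$ is not r.e. In particular, $P$ is infinite.

The first two are immediate. If $W_p$ were the complement of $P$, it would meet $I_{p+1}$ by (P1), and the rule would put one of its elements into $P$. This proves (P3).

To obtain indexed and one-one classes we use tags. Let $Z$ and $X$ be r.e. sets, and let $A_0,A_1,\ldots$ be uniformly recursive. For $\mathcal L=\{X\}\cup\{A_x:x\notin Z\}$, put
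$$X^+=X\oplus\emptyset,\qquad A_x^+=A_x\oplus\{\langle x,t\rangle:x\text{ first enters }Z\text{ at step }t\},$$
and $\mathcal L^+=\{X^+\}\cup\{A_x^+:x\in\mathbb N\}$. The sets $A_x^+$ are uniformly recursive. For $x\in Z$, the single element of the right half is the *tag* of $A_x^+$.

The untagged members of $\mathcal L^+$ form a copy of $\mathcal L$. Hence if $\mathcal L$ is not Ex-learnable, or not BC-learnable, the same holds for $\mathcal L^+$.

**Lemma 3.** *Suppose that no $A_x$ with $x\in Z$ contains a member of $\mathcal L$. Then an $n$-shot standardiser or comparator for $\mathcal L$ yields an $(n+1)$-shot machine of the same kind for $\mathcal L^+$.*

*Proof.* Until a tag appears, follow the old machine on the left halves, for at most $n$ answers. A standardiser's answer $d$ is translated into the canonical index of $W_d\oplus\emptyset$.

A tag identifies its language as some $A_x^+$, and the standardiser then outputs the canonical index of that set. This set is recursive and contains no other member of $\mathcal L^+$. So the comparator waits until its other input shows either the same tag or an element outside $A_x^+$, and answers yes or no accordingly. ∎

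**Theorem 6.** *There is an r.e. class that is 2-shot standardisable and 3-shot comparable, and an indexed family that is 3-shot standardisable and 4-shot comparable, neither of which is BC-learnable with any oracle.*

*Proof.* Let
$$U_x=(\mathbb N\setminus I_{b(x)})\cup\{x\},\qquad \mathcal U=\{\mathbb N\}\cup\{U_x:x\notin P\}.$$
The class is r.e.: for each $x$, enumerate $U_x$ and enlarge it to $\mathbb N$ if $x$ enters $P$. By (P1), every finite sequence extends to a text for some $U_x\in\mathcal U$. A learner for $\mathcal U$ could therefore have no locking sequence for $\mathbb N$.

On input $p$, the standardiser searches for an $x\in J_{p+1}$ with $U_x\cap J_{p+1}\subseteq W_p$, and outputs the canonical index of $U_x$. If $W_p$ shows an element outside $U_x$, it changes to a fixed index of $\mathbb N$. This is correct if $W_p=\mathbb N$. If $W_p=U_y$ with $y\notin P$, then $I_{b(y)}\subseteq J_{p+1}$ by (P2), so $x=y$ is the unique solution of the search. Proposition 1 gives a 3-shot comparator.

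The $U_x$ are pairwise incomparable proper subsets of $\mathbb N$. By Lemma 3, $\mathcal U^+$ is the required indexed family. ∎

**Theorem 7.** *There is an indexed family that is 2-shot standardisable, 3-shot verifiable, and 3-shot comparable, but not ConsvEx-learnable.*

*Proof.* Let $Y_x=J_{b(x)}\cup\{x\}$, and tag with $Z=P$. Write $[e,A]=\{\langle e,a\rangle:a\in A\}$. For the $e$th partial recursive learner $M_e$, search for $\sigma$ and $n$ with
$$\mathrm{content}(\sigma)\subseteq[e,J_n\oplus\emptyset],\qquad [e,J_{n+1}\oplus\emptyset]\subseteq W_{M_e(\sigma)} .$$
The family contains $[e,\mathbb N^+]$ for every $e$. If the search for $e$ succeeds, it also contains $[e,Y_x^+]$ for all $x\in I_n$, where $(\sigma,n)$ is the first pair found. This is an indexed family.

If $M_e$ learns $[e,\mathbb N^+]$, the search succeeds. For $x\in I_n\setminus P$ we then have $\mathrm{content}(\sigma)\subseteq[e,Y_x^+]\subset W_{M_e(\sigma)}$. So $M_e$ cannot learn $[e,Y_x^+]$ conservatively.

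Any element of a language reveals $e$, which we now suppress. The standardiser computes an index $q$ of the left half of its input. It acts on whichever of the following events it observes first, and at least one must occur.

- *$W_q$ has an element outside $J_{q+1}$.* By (P2), the language is $\mathbb N^+$ or carries a tag. Answer $\mathbb N^+$, and change to $Y_x^+$ if a tag for $x$ appears.
- *The search returns $n$, and some $x\in I_n$ appears in $W_q$.* Answer $Y_x^+$, and change to $\mathbb N^+$ if a second element of $I_n$ appears.

Using canonical indices, this is a 2-shot standardiser.

The verifier answers no if its inputs have different values of $e$. Otherwise it answers yes and waits for the search to return $n$. It then waits until both left halves show an element of $I_n$. Each input is labelled by that element, and its label changes to $\top$ if a second one appears. The final labels determine the languages. The verifier answers no when the labels differ. They can agree again only by both being $\top$, in which case it gives a final yes. This takes at most three shots, and Proposition 1 gives the comparator. ∎

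The last two theorems share their comparator.

**Lemma 4.** *Let $Z\supseteq P$ be r.e., and let $Z_0\subseteq Z_1\subseteq\cdots$ be a recursive sequence of finite sets with $Z_n\subseteq Z\cap J_n$. Then $\{Z\}\cup\{Z_{b(x)}\cup\{x\}:x\notin Z\}$ is 2-shot comparable.*

*Proof.* Given $p,q$, let $m=\max(p,q)$. If $W_p=Z_{b(x)}\cup\{x\}$ with $x\notin Z$, then $b(x)\le m$ by (P2), so $W_p\setminus Z_m=\{x\}$. If $W_p=Z$, then $W_p\setminus Z_m$ is a non-empty subset of $Z$. The same holds for $q$.

So we can find $x\in W_p\setminus Z_m$ and $y\in W_q\setminus Z_m$, and then $W_p=W_q$ iff $x=y$ or $x,y\in Z$. Answer no, and change to yes if this r.e. condition is confirmed. ∎

**Theorem 8.** *There is a 2-shot comparable r.e. class, and a 3-shot comparable one-one r.e. class, neither of which is Ex-learnable.*

*Proof.* Let $P_n$ consist of the elements of $J_n$ that enter $P$ within $n$ steps. Put
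$$V_x=P_{b(x)}\cup\{x\},\qquad \mathcal V=\{P\}\cup\{V_x:x\notin P\}.$$
This class is 2-shot comparable by Lemma 4. It is r.e.: enumerate $V_x$ and enlarge it to $P$ if $x$ enters $P$.

Suppose $M$ Ex-learns $\mathcal V$, and let $\sigma$ be a locking sequence for $P$. For all large $x$, the sequence $\sigma$ is over $V_x$, and then
$$x\notin P\iff M(\sigma\tau)\ne M(\sigma)\text{ for some }\tau\text{ over }V_x .$$
Indeed, $x\in P$ gives $V_x\subseteq P$, while $x\notin P$ obliges $M$ to learn $V_x\ne P$. The right side is r.e., contradicting (P3).

For $x\in P$, the set $V_x$ is a finite subset of $P$ and so contains no member of $\mathcal V$. By Lemma 3, $\mathcal V^+$ is 3-shot comparable. It is one-one r.e. because $\max V_x=x$ and $P$ is infinite. ∎

All entries established in [4] are now proved. A variation of the last construction decides the remaining one.

**Theorem 9.** *There is a 3-shot comparable one-one r.e. class that is not BC-learnable.*

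*Proof.* Let $Z=P\cup\{x:\varphi_{b(x)}(x)\text{ is defined}\}$, and let
$$X=\{\langle x,0\rangle:x\in Z\}\cup\{\langle x,s\rangle:\varphi_{b(x)}(x)\text{ is defined and at least }s\}.$$
Let $X_n$ consist of the pairs with first coordinate in $J_n$ that enter $X$ within $n$ steps. Put
$$A_x=X_{b(x)}\cup\{\langle x,s\rangle:s\in\mathbb N\},\qquad \mathcal X=\{X\}\cup\{A_x:x\notin Z\}.$$

Projection to the first coordinate sends $X$ to $Z$ and $A_x$ to $Z_{b(x)}\cup\{x\}$, where $Z_n$ is the projection of $X_n$. These images are pairwise distinct. So $\mathcal X^+$ is one-one r.e., and $\mathcal X$ is 2-shot comparable by Lemma 4. For $x\in Z$, the image of $A_x$ is a finite subset of $Z$, so $A_x$ contains no member of $\mathcal X$. By Lemma 3, $\mathcal X^+$ is 3-shot comparable.

Suppose $M$ BC-learns $\mathcal X$, and let $\sigma$ be a locking sequence for $X$. Let the text $T_x$ consist of $\sigma$, then the elements of $X_{b(x)}$, then $\langle x,0\rangle,\langle x,1\rangle,\ldots$. Search for a $v$ such that the conjecture of $M$ just after the entry $\langle x,v\rangle$ of this last part enumerates $\langle x,v+1\rangle$. Let $\psi(x)$ be the first $v$ found.

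The partial recursive function $\psi$ has infinitely many indices. Choose an index $n$ with $\mathrm{content}(\sigma)\subseteq X_n$, and take $x\in I_n\setminus P$. If $\psi(x)$ were undefined, then $x\notin Z$ and $T_x$ would be a text for $A_x\in\mathcal X$, so the search would succeed. Hence $v=\psi(x)$ is defined.

The corresponding prefix of $T_x$ extends $\sigma$ and is over $X$. Yet the conjecture on it enumerates $\langle x,v+1\rangle\notin X$, contradicting the choice of $\sigma$. Thus neither $\mathcal X$ nor $\mathcal X^+$ is BC-learnable. ∎

Theorems 2–9 together prove Theorem 1.

## 5. Conclusions and Open Problems

The classification rests on two observations. A program that exhausts the shots of a machine produces a finite set that no rival language contains (Lemma 1). And $n$ programs cannot claim all elements of an interval of length $n+2$, so an index bounds the position of an unclaimed element that its language singles out (property (P2)).

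The counterexample of Theorem 9 spends a third shot on the tags that make it enumerable. We do not know whether every 2-shot comparable r.e. class is BC-learnable.
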